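# Efficient Learning of Group Environments from Arbitrary Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent walks on the Cayley graph of an unknown finite group $G$ and sees only meaningless names of states. We ask how many steps it needs to learn the environment when it has no control over the generators. For a wide range of groups the answer is given by one invariant: the largest number $\kappa(G)$ of $G$-homomorphisms from an Abelian minimal normal subgroup into $G$. Every learner needs $\sqrt{\kappa(G)}-1$ steps for some generators, and a single deterministic learner matches this bound, for all generators, up to a factor governed by a normal series of $G$. This characterizes efficient learnability for classes with boundedly many layers, each Abelian of polylogarithmic exponent or a product of alternating and bounded simple groups. In particular, the groups of Rubik's cubes and of pancake puzzles are efficiently learnable from any generators. For every transitive permutation group, we determine the number of steps up to a factor quasi-polynomial in the degree.

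## 1 Introduction

Which environments can be learned quickly no matter how they are presented to the agent? Bartók, Szepesvári and Zilles [3] posed this question for environments whose states are the elements of a group $G$ and whose actions are generators. They call a learner efficient if it converges after a number of steps polynomial in $\log|G|$ and in the sum of the orders of the generators. They showed that dihedral groups cannot be learned efficiently from arbitrary generators, and they gave efficient learners for some groups with specially chosen generators. The permutation puzzles that motivated their model were left open.

We show that, for a wide range of groups, the cost of learning from arbitrary generators can be read off from the Abelian minimal normal subgroups. These define a number $\kappa(G)$. For a $p$-group it is the number of central elements of order dividing $p$, and for a group without non-trivial Abelian normal subgroups it is $1$. With $d$ generators, the worst-case number of steps lies between
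$$\sqrt{\kappa(G)}-1\qquad\text{and}\qquad d^{O(1)}\sqrt{\kappa(G)}\,(e\log|G|)^{O(h^2)} .$$
Here $h$ bounds the length of a normal series and the complexity of its non-Abelian factors, and $e$ bounds the exponents of its Abelian factors (Definition 2).

For bounded $h$ and polylogarithmic $e$, a class is therefore efficiently learnable from all presentations exactly when $\kappa(G)$ is polylogarithmic. The criterion concerns only $G$, and not its subgroups or quotients. For example, the extraspecial group of order $2^{2n+1}$ is learnable in $n^{O(1)}$ steps, although its quotient by a subgroup of order two needs about $2^n$ steps.

### 1.1 The approach of probing the unknown kernel

The learner keeps all groups that fit its observations. Their largest common quotient $Q=G/K$ is the part of $G$ that it knows. It can sample from $K$, but random elements of $K$ almost never coincide, so their names say nothing. We construct a *probe*: a short experiment on random elements of $K$ that has few possible outcomes and is far from constant. Coincidences among its outcomes force $Q$ to grow.

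The difficulty is to find a probe without knowing $K$ while paying for every letter of every word. The main step, Lemma 6, maps a vector of an unknown module into a simple submodule by an operator with few terms, using only tests for zero.

### 1.2 Related work

Rivest and Schapire [18] learn permutation environments in time polynomial in the diversity, which for opaque state names is the number of states. Fiat et al. [9] study learning in explicitly given permutation groups.

Black-box groups are closer to our setting, but there one multiplication has unit cost however long the words behind it are. Abelian black-box groups are known to be hard [2], and Bshouty [5] gives nearly tight bounds for them that are powers of $|G|$. Our lower bound adapts the standard arguments of Simon [20] and Shoup [19]. The contribution of this paper is the matching upper bound.

Several ingredients have precedents. Random generation of normal closures and derived series goes back to [1]. Section 4.1 is a version of the blind descent of Beals and Babai [4] that controls word length. Eberhard, Maini, Sabatini and Tracey [8] use balanced commutators similarly, to show that short elements of the socle exist. Operators of small nullity drive the Meataxe [12], which needs explicit matrices. Lemma 5 uses isolation in the manner of [21], and Claim 5 adapts Latyshev's proof of Regev's theorem on polynomial identities [14].

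## 2 Preliminaries

Groups are finite unless they are free. Logarithms are binary, modules are right modules, $x^g=g^{-1}xg$ and $[x,g]=x^{-1}x^g$. We write $\mathrm{Rad}(G)$ for the largest solvable normal subgroup and $\operatorname{diam}G$ for the largest diameter of a connected undirected Cayley graph of $G$. Put $\ell=\ell(G)=2+\lceil\log|G|\rceil$. Every chain of subgroups of $G$ has fewer than $\ell$ steps. We use basic modular representation theory, including Clifford theory, without further reference.

**Definition 1 (Socle width).** *The number $\kappa(G)$ is the maximum, over the Abelian minimal normal subgroups $V$ of $G$, of the number of homomorphisms $V\to G$ that commute with conjugation by $G$. If there is no such $V$, then $\kappa(G)=1$.*

**Definition 2 (Layered group).** *Let $e,h\ge2$ be integers. A group is $(e,h)$-layered if it has normal subgroups $G=G_0\ge\dots\ge G_h=1$ such that every layer $G_i/G_{i+1}$ is either*

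1. *Abelian of exponent at most $e$, or*
2. *a direct product of non-Abelian simple groups, each of which has order at most $2^h$ or is an alternating group $\mathrm{Alt}(n)$ with $\operatorname{diam}\mathrm{Alt}(n)\le n^h$.*

Every finite group is layered for some $e$ and $h$. Helfgott and Seress [11] proved $\operatorname{diam}\mathrm{Alt}(n)\le\exp((\log n)^{O(1)})$, and Bucić, He and Kučerák [6] recently proved $\operatorname{diam}\mathrm{Alt}(n)\le n^{O(1)}$. So the diameter condition is automatic once $h$ exceeds an absolute constant. We keep it in the definition so that only Corollary 2 depends on [6].

**Fact 1** ([8, Theorem 1.1]). *Let $\varepsilon$ be the largest exponent of $N/N'$ for $N\trianglelefteq G$. Let $\theta,\delta\ge1$ be such that every non-Abelian composition factor $T$ has $\operatorname{diam}T\le\min(\delta,\mu(T)^\theta)$, where $\mu(T)$ is the least index of a proper subgroup. Then $\operatorname{diam}G=O(\varepsilon\,\delta\,\ell^{31+5\theta})$.*

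**Fact 2.**

- (a) *There are $m^{O(\log^2m)}$ groups of order $m$* [17].
- (b) *The sum of $1/\xi(1)$ over the irreducible complex characters $\xi$ of $\mathrm{Alt}(n)$ is $O(1)$* [15].
- (c) *If $n\ge100$ and $r\le n/4$, a subgroup of $\mathrm{Alt}(n)$ of index less than $\binom nr$ contains the pointwise stabilizer of a set of fewer than $r$ points* [7, Theorem 5.2A].
- (d) *A subgroup of $\mathrm{Sym}(t)$ has at most $5^t$ conjugacy classes* [13].

Throughout, $B=(e\ell)^h$, and **poly** stands for $B^{O(1)}$ with an absolute constant in the exponent.

**Lemma 1.** *Let $G$ be $(e,h)$-layered. Then so are its normal subgroups, its quotients, and all subdirect products of copies of $G$. A subdirect product of two $(e,h)$-layered groups is $(e,2h)$-layered. Moreover $\operatorname{diam}G\le\mathrm{poly}$.*

*Proof.* Intersect the series with the subgroup or project it to the quotient. For copies of $G$, use the series $G_i\times\dots\times G_i$. The layers keep their form, because products of non-Abelian simple groups are closed under normal subgroups, quotients and subdirect products. A subdirect product of $G$ and $H$ is an extension of a normal subgroup of $G$ by $H$, so the two series can be concatenated.

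An Abelian layered group has exponent at most $e^h$, and a composition factor $\mathrm{Alt}(n)$ has $n\le\ell$. Hence Fact 1 applies with $\varepsilon\le e^h$, $\theta=h$ and $\delta=\ell^h$. □

We call an error *negligible* if it can be made at most $2^{-B^C}$, for any prescribed constant $C$, by enlarging the constants in poly. We use only $2^{\mathrm{poly}}$ samples in total, so we ignore such errors.

**Lemma 2.** *Let $\log|N|$ and $\operatorname{diam}N$ be at most* poly. *Let $z,z'$ be independent, identically distributed elements of $N$. Suppose that $y=zz'^{-1}$ avoids each proper subgroup with probability at least $\gamma$. Then a product of $\mathrm{poly}/\gamma$ independent copies of $y$ is uniform, up to negligible error.*

*Proof.* Some $s=\mathrm{poly}/\gamma$ copies of $y$ generate $N$ with probability at least $1/2$. Let $f$ be a unit vector of the regular representation orthogonal to the constants. Some $g\in N$ has $\|f-fg\|\ge1$, so every generating set contains an element that moves $f$ by at least $1/\operatorname{diam}N$. Thus $\mathbb E\|f-fy\|^2\ge1/(2s(\operatorname{diam}N)^2)$. The averaging operator of $y$ is positive semidefinite, so its non-trivial eigenvalues lie in $[0,1-\gamma/\mathrm{poly}]$. □

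## 3 A model for learning from arbitrary generators

A *marked group* is a group with a generating tuple $A=(a_1,\dots,a_d)$, that is, a quotient $G=F/R_G$ of the free group $F$ of rank $d$. A marked group $Q$ is a quotient of $G$ if $R_G\le R_Q$.

In one *step* the learner applies a generator or its inverse and sees the name of the new state. Names are arbitrary and serve only to recognize equal states. The learner evaluates a word by walking along it and back. It *converges within $T$ steps* if from step $T$ on it outputs the correct marked group, and hence a solution of the word problem.

As in [3], we count steps and do not restrict computation. The model of [3] has no inverse moves. There the learner first measures the order $\sigma(a)$ of each generator and then pays an extra factor of at most $\max_a\sigma(a)$.

**Theorem 1.** *Let $A$ generate a finite group $G$. Suppose that a learner converges within $T$ steps on $G$ marked by $(A,b)$, for every $b\in G$ of prime order and for $b=1$. Then $T\ge\sqrt{\kappa(G)}-1$.*

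*Proof.* Let $V$ attain $\kappa(G)$ and fix $1\ne v\in V$. For each $G$-homomorphism $\psi:V\to G$ take $b=\psi(v)$. The conjugates of any non-trivial element of $V$ generate $V$, so one value at such an element determines $\psi$. Since $b$ is a word in $A$, the resulting marked groups are distinct.

If a word has the value $(u,g)$ in $V\rtimes G$, marked by $(A,v)$, then its value in the environment is $\psi(u)g$. So two words that differ in $V\rtimes G$ agree in the environment for at most one $\psi$. Run the learner for $T$ steps on $V\rtimes G$, naming states in order of first visit. All but at most $\binom{T+1}2$ of the maps $\psi$ give the same observations, and the output is correct for at most one of these. Hence $\kappa(G)\le\binom{T+1}2+1\le(T+1)^2$. □

Our main result is the converse.

**Theorem 2.** *There is a deterministic learner, given only the $d$ actions, that converges on every $(e,h)$-layered marked group $G$ within*
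$$d^{O(1)}\,\sqrt{\kappa(G)}\;(e\ell)^{O(h^2)}$$
*steps. If it is told $e,h,\ell$ and $\kappa(G)$, it can also stop within this bound.*

After dropping repeated generators we may assume $d\le2^\ell$. Apply Lemma 2 with $z$ uniform in $\{1,a_1,\dots,a_d\}$. By Lemma 1, this gives a random word $w$ of length $d^2\,\mathrm{poly}$ that is uniform in $F/(R_G\cap R_H)$ for any two marked groups $G,H$ with parameters $e,h,\ell$.

Suppose that a quotient $Q=G/K$ is known, and let $\bar w$ be a fixed shortest word for the image of $w$ in $Q$. We call $w\bar w^{-1}$ a *$K$-sample*. It is uniform in $K$.

**Definition 3 (Source and probe).** *An expression is a word in the generators and in variables $x_1,\dots,x_t$. In its length, a variable counts as much as a $K$-sample. A constant is an expression without variables.*

1. *A source for $N\le K$ is an expression that maps $K^t$ into $N$ and maps the uniform distribution to the uniform distribution, up to negligible error.*
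2. *A probe $\varphi$ is an expression, or a Boolean combination of equations between expressions. Its length is the total length of these expressions. In each marked group $H$ with quotient $Q=H/K_H$, it defines a function $\varphi_H$ on $K_H^t$.*
3. *A probe is good if $\varphi_G$ takes at most $\max(\kappa(G),B)$ values, and $\Pr[\varphi_G(x)\ne\varphi_G(x')]\ge B^{-2}$ for independent uniform $x,x'\in K^t$.*

Substituting $K$-samples into a source for $N$ gives a random constant in $N$. The following statement is proved in Section 4.

**Proposition 1.** *Given $e,h,\ell$ and a quotient $Q=G/K$ with $K\ne1$, a randomized procedure taking $d^2B^{O(h)}$ steps returns a probe of length $d^2B^{O(h)}$ that is good with probability at least $B^{-O(h)}$.*

**Lemma 3.** *Let $\mathcal V\ni G$ be a set of marked groups with parameters $e,h,\ell$, and let $Q=G/K$ be their largest common quotient. Let $\varphi$ be a good probe and $\rho\ge\max(\kappa(G),B)$. Evaluate $\varphi$ on $\sqrt\rho\,\log(2|\mathcal V|)\,\mathrm{poly}$ tuples of $K$-samples. Delete every $H\in\mathcal V$ that predicts a wrong pattern of equalities among the results. With probability at least $1/2$, the largest common quotient becomes larger.*

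*Proof.* Let $M_H$ be the image of $R_H$ in $G$, so that $K=\prod_{H\in\mathcal V}M_H$. Given the value of a $K$-sample in $H$, its value in $G$ is uniform on a coset of $M_H$. For $M\trianglelefteq K$ put
$$\delta(M)=\Pr[\varphi_G(x)\ne\varphi_G(xm)],\qquad x\in K^t,\ m\in M^t\text{ uniform}.$$
Then $\delta(MM')\le\delta(M)+\delta(M')$ and $\delta(K)\ge B^{-2}$. A product of subgroups $M_H$ is the product of at most $\ell$ of them. So it suffices to delete every $H$ with $\delta(M_H)\ge\delta_0:=B^{-2}/\ell$.

Fix such an $H$ and take $C\sqrt\rho/\delta_0$ tuples $x^{(i)}$, with $C$ a large constant. Let $y^{(i)}$ be a resampling of $x^{(i)}$ conditional on its value in $H$. Call $i$ *movable* if $\varphi_G(x^{(i)})\ne\varphi_G(y^{(i)})$. The values $\varphi_G(x^{(i)})$ at movable indices are independent and identically distributed on at most $\rho$ points. By the birthday bound, two of them coincide with probability at least $1/2$.

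Now replace each $x^{(i)}$ by $y^{(i)}$ independently with probability $1/2$. This preserves the distribution of the sample and the pattern predicted by $H$. It changes the true pattern if exactly one of the two coinciding indices is replaced. So with probability at least $1/4$, $H$ is wrong on one of the two samples, and with probability at least $1/8$ it is wrong on the original one. Repeat $O(\log(2|\mathcal V|))$ times and take a union bound. □

*Proof of Theorem 2.* First let $e,h,\ell$ and a bound $k\ge\kappa(G)$ be given. Let $\mathcal V$ consist of all marked groups with these parameters. By Fact 2(a), $\log|\mathcal V|=O(\ell^3+d\ell)$.

Apply Proposition 1 and Lemma 3 repeatedly. The target is never deleted, and while $K\ne1$ each attempt shrinks $K$ with probability at least $B^{-O(h)}$. When $K=1$, every $H\in\mathcal V$ has $G$ as a quotient and has $|H|<2|G|$, so $\mathcal V=\{G\}$. Thus $\mathcal V$ becomes a singleton within $d^{O(1)}\sqrt k\,B^{O(h)}$ steps, with probability at least $1/2$.

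For any set of targets, some sequence of coin tosses therefore succeeds on half of them. So $1+\log|\mathcal V|$ sequences cover all targets, and they can be found by simulation. Running them in turn gives a deterministic learner that stops within $T=d^C\sqrt k\,(e\ell)^{Ch^2}$ steps, for a large absolute constant $C$.

If the parameters are unknown, run this learner once for each $(e,h,\ell,k)$ with $k$ a power of two, in increasing order of $T'=T\,(e\ell)^{h^2}$. The runs with $T'\le T^*$ take $O(T^*)$ steps in total, because the sum over $k$ is geometric and $\sum(e\ell)^{-h^2}$ converges.

Keep one current hypothesis. When a run proposes a different one, evaluate a shortest word on whose triviality they disagree, and keep the one that is right. A marked group of diameter $\Delta$ is presented by its relations of length at most $2\Delta+1$. For large $C$, both the number of runs and the diameters are $O(\sqrt{T^*})$, so the comparisons also take $O(T^*)$ steps. Once proposed, $G$ is adopted and never displaced. □

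## 4 Constructing probes

We now prove Proposition 1. To *guess* means to choose at random. We analyze the runs in which the guesses are right, and any run that exceeds the stated bounds is cut off. The first guess is whether $K$ is solvable. Note that a solvable subnormal subgroup of $G$ has derived length at most $h$.

**Lemma 4.** *Let $N\trianglelefteq K$ and $Y\trianglelefteq N$ have sources. Let $u$ be a constant in $N$ or a source for a normal subgroup of $N$, and let $U$ be the normal closure in $N$ of its values. Then we can write down a source for $[U,Y]$ whose length is at most* poly *times the sum of the three given lengths. Its form does not depend on the value of $u$.*

*Proof.* Put $z=[u,y]^g$ with $y\in Y$ and $g\in N$ uniform. Let $X<[U,Y]$ be normal in $N$. With probability at least $1/2$, $u$ does not centralize $Y$ modulo $X$. Given such a $u$ and given $g$, the elements $y$ that put $z$ in a prescribed coset of $X$ lie in one coset of a proper subgroup of $Y$. So $zz'^{-1}\notin X$ with probability at least $1/4$.

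If $X<[U,Y]$ is arbitrary, its core in $N$ is an intersection of at most $\ell$ conjugates of $X$. The law of $zz'^{-1}$ is invariant under conjugation, so it avoids $X$ with probability at least $1/(4\ell)$. Apply Lemmas 1 and 2. □

### 4.1 Non-solvable kernels

We try to construct constants $b_i\in(K\cap G_i)\setminus\mathrm{Rad}(K)$ for $i=0,1,\dots$, and we collect a list of probes along the way. We show that a round can be completed unless it puts a good probe on the list. Since $G_h=1$, the latter must happen. A random element of $K$ serves as $b_0$ with probability at least $1/2$.

In round $i$, let $N=[\langle b_i^K\rangle,K]$. This group is non-solvable, normal in $K$ and contained in $G_i$, and Lemma 4 gives it a source $y$. Guess the type of the layer $G_i/G_{i+1}$. If it is Abelian, a commutator of two random elements of $N$ serves as $b_{i+1}$ with probability at least $1/4$. So assume that it is not. Then the image of $N$ in the layer is subnormal, and hence a product of simple factors $T$ of the layer.

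**Supports.** For $u\in N$, let $\operatorname{supp}u$ be the set of minimal normal subgroups of $N/\mathrm{Rad}(N)$ that $u$ does not centralize. There are at most $\ell$ minimal normal subgroups, and all are non-Abelian. One of them lies in $\operatorname{supp}u$ exactly when it lies in the normal closure of the image of $u$. So $\operatorname{supp}u$ is empty exactly when $u\in\mathrm{Rad}(N)=N\cap\mathrm{Rad}(K)$, and
$$\operatorname{supp}[u,v^g]\subseteq\operatorname{supp}u\cap\operatorname{supp}v .$$

Each $M$ on the right lies in the set on the left for at least a $1/\ell$ fraction of the $g\in N$. To see this, choose at most $\ell$ conjugates $v^{g_j}$ that generate $\langle v^N\rangle$. For every $g$, some $v^{g_jg}$ fails to commute with $u$ modulo the centralizer of $M$.

**Witnesses.** Choose a random constant $c\in N$, the *witness*. Its support is non-empty with probability at least $1/2$. Call $u\in N$ *alive* if its support meets that of $c$. The other elements form a proper subgroup of $N$.

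An element $u$ is alive exactly when $[\langle u^N\rangle,[\langle c^N\rangle,N]]$ is non-solvable, that is, when its $h$-th derived subgroup is non-trivial. Lemma 4, used $h+2$ times, gives a source for this subgroup with $u$ as a parameter. Substitute poly independent tuples of $K$-samples for its variables. The resulting equations decide whether $u$ is alive, simultaneously for all $u\in N$, up to negligible error.

For every witness used, add to the list the probes
$$\tau_j:\ \text{“}y^j\text{ is alive”}\qquad(1\le j\le\ell).$$
Put $\beta=2^{-h}/(3\ell)$. If none of these probes is good, each holds with probability below $\beta/2$ or above $1-\beta/2$. Assume this.

For each factor $T$ there are coprime $j_1,j_2\le\ell$ such that each equation $x^{j_r}=1$ holds for at least a $\beta$ fraction of $T$. If $|T|\le2^h$, take $j_1=j_2=1$. For $\mathrm{Alt}(n)$, take the two largest odd numbers up to $n$ and count cycles of these lengths.

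If $y$ is alive, so is $y^{j_1}$ or $y^{j_2}$. Hence one of $\tau_{j_1},\tau_{j_2}$ has probability at least $1/4$, and therefore more than $1-\beta/2$. For this $j$, with probability at least $\beta/2$, the element $y^j$ is alive and has trivial image in $T$. Draw poly elements of $N$ and keep those of their first $\ell$ powers that are alive. Then each $T$ receives the trivial image from some element that we kept.

**Merging.** Place the kept elements at the leaves of a balanced binary tree. At a node with children $u,v$, try poly random $g\in N$ until $[u,v^g]$ is alive, and assign this element to the node. If all nodes succeed, the root is alive and has trivial image in every $T$. It serves as $b_{i+1}$.

If a node fails, then $\operatorname{supp}u\cap\operatorname{supp}c$ and $\operatorname{supp}v\cap\operatorname{supp}c$ are disjoint. Guess the smaller one, say the first. Replace $c$ by an alive element $[c,u^g]$ and start again with this witness, keeping $N$. The support of the witness is at least halved. So there are at most $\log\ell$ restarts, and all these guesses are right with probability at least $1/\ell$.

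The tree has depth $O(\log B)$, and its words do not contain the witness. Hence its words and all witnesses are at most poly times as long as $y$. It follows that $b_i$ has length $d^2B^{O(i+1)}$ and that every test has length $d^2B^{O(h)}$. The list has poly entries, and we return a random one. This proves Proposition 1 for non-solvable $K$.

### 4.2 Operators from an Abelian group

Put $D=2\ell^2$. In the next two lemmas, a group acts on an unknown $\mathbb F_p$-space of dimension at most $D$, and $v$ is a non-zero vector. A *test* asks whether $vr=0$, for an element $r$ of the group algebra. The number of *terms* of $r$ is the number of group elements used to write it.

**Lemma 5.** *Let the acting group $Y$ be Abelian of exponent $m\le B$, and suppose that we can draw uniform elements of $Y$. With* poly *draws and tests we find, with probability at least $1/\mathrm{poly}$, an $r$ such that $vr\ne0$ and the orbit $vrY$ has at most $m$ elements. This $r$ and all tested elements have* poly *terms, each a product of* poly *drawn elements.*

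*Proof.* Guess $m$ and write $m=q_1\cdots q_k$ with $q_i$ prime. Let $Y_i$ be the group of $(q_{i+1}\cdots q_k)$-th powers, so that $Y_0=1$ and $Y_k=Y$. We multiply $v$ by successive operators, keep calling the result $v$, and write $U=v\,\mathbb F_pY$. An element that fixes $v$ acts trivially on $U$.

Stage $i$ starts with $|vY_{i-1}|\le q_1\cdots q_{i-1}$. Put $q=q_i$ and $Z=\{g\in Y_i:vg^q=v\}$. Then $|Y_i:Z|=|vY_{i-1}|$, so we can sample $Z$ by rejection, and it suffices to reach $|vZ|\le q$. The group $Z$ acts on $U$ as an elementary Abelian $q$-group. Sampling finds a $g\in Z$ that moves $v$ if there is one. If there is none, the stage is over.

Suppose $q=p$. Take the largest $j$ with $v(g-1)^j\ne0$ and multiply by $(g-1)^j$. This operator has $j+1$ terms. Since $(g-1)^{j+1}$ vanishes on $U$, the dimension of $U$ drops by a factor of at least $j+1$. Repeat until $Z$ fixes $v$.

Suppose $q\ne p$. First multiply by $g-1$, after which $Z$ has no non-zero fixed vector in $U$. Then $U=U_1\oplus\dots\oplus U_t$, where the $U_j\neq0$ are the fixed spaces of distinct subgroups $Z_j$ of index $q$ in $Z$. Let $s$ be least with $q^s\ge2t$, and guess it with probability $2^{-s}$. Draw $g_1,\dots,g_s\in Z$ and multiply by
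$$\prod_{a=1}^s(1+g_a+\dots+g_a^{q-1}).$$

The summand $U_j$ survives exactly when $Z_j$ contains every $g_a$. These events are pairwise independent, so $U_j$ is the only survivor with probability at least $q^{-s}/2$. At least half of the summands have dimension at most $2\dim U/t$. With probability at least $tq^{-s}/4\ge1/(8q)$, one of these is the only survivor. Then $|vZ|=q$, and the stage has used at most $2q^s\le4qt$ terms.

In both cases the number of terms grows by at most $8q$ times the factor by which $\dim U$ drops. So $r$ has at most $m^4D$ terms. The same bound holds for the product of the numbers $2^s$, so the success probability is at least $1/\mathrm{poly}$. □

### 4.3 Operators from a known group

Let $J$ be the Jacobson radical of $\mathbb F_pN$. Call a vector $w\ne0$ *pure for $N$* if $wJ=0$ and $w\epsilon=w$ for a primitive idempotent $\epsilon\in\mathbb F_pN$. Then $w$ generates a copy of the simple module $\epsilon\mathbb F_pN/\epsilon J$.

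**Lemma 6.** *Let the acting group be the known group $Q$. With* poly *tests we find, with probability at least $B^{-O(h)}$, an $r$ such that $vr$ is pure for $Q$. This $r$ and all tested elements have $B^{O(h)}$ terms.*

*Proof.* Call an object *known* if it can be computed from $Q$ and the answers so far. Choose a series for $Q$ as in Definition 2 and climb it from the trivial group, for which $v$ is pure.

Let $L\le N$ be consecutive terms, and suppose that $v$ is pure for $L$ with a known idempotent. It suffices to find, with probability $1/\mathrm{poly}$, an operator with poly terms that makes $v$ pure for $N$, again with a known idempotent. The product of these $h$ operators is the required $r$.

*Claim 1.* Let $w\ne0$ be annihilated by a known right ideal $I$ of $\mathbb F_pN$ of codimension poly. Then poly tests give an $x$ with poly terms such that $wx$ is pure for $N$, with a known idempotent.

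*Proof of Claim 1.* The module $\mathbb F_pN/I$ has a basis of group elements, so each of its elements can be written with poly terms. Start with $x=1$. As long as some member $x'$ of a basis of $(xJ+I)/I$ has $wx'\ne0$, replace $x$ by $x'$. The submodule generated by $x$ shrinks each time, and at the end $wx\neq0=wxJ$.

Write $1$ as a sum of primitive idempotents $\epsilon$. Test a maximal subfamily of the elements $x\epsilon$ that is independent modulo $I$. One of them has $wx\epsilon\ne0$, and this vector is pure. □ *Claim 1.*

It remains to reach the situation of Claim 1. Put $\theta=v\,\mathbb F_pL$ and $W=v\,\mathbb F_pN$. As an $L$-module, $W$ is a sum of conjugates of $\theta$, and all conjugates occur. So the image $\Lambda$ of $\mathbb F_pL$ in $\operatorname{End}W$ is a known semisimple algebra of dimension at most $D^2$. Let $W_\theta\ni v$ be the homogeneous component of type $\theta$. Let $\Lambda_\theta$ be the corresponding simple factor of $\Lambda$, and let the field $E$ be its center.

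Let $N_0\le N$ be the stabilizer of the isomorphism type of one simple constituent of $\theta\otimes\overline{\mathbb F}_p$. Then $|N:N_0|\le D$. The group $N_0$ preserves $\Lambda_\theta$ and centralizes $E$, so by the Skolem–Noether theorem it acts on $\Lambda_\theta$ by inner automorphisms. The known algebra
$$\mathbb F_pN_0/(\operatorname{Ann}_{\mathbb F_pL}\theta)\,\mathbb F_pN_0=\bigoplus_{g\in N_0/L}\Lambda_\theta\, g$$
acts on $W_\theta$. Let $\Gamma$ be the set of its elements $bg$, with $b\in\Lambda_\theta^\times$ and $g\in N_0$, that centralize $\Lambda_\theta$. Then $\Gamma$ is a central extension of $N_0/L$ by $E^\times$, and each element of $\Gamma$ can be written with at most $D^2$ terms. We use the following observation.

> $(\ast)$ If a known subgroup $\Gamma_1\le\Gamma$ with image $N_1/L$ fixes $w\in W_\theta$, then $w$ is annihilated by a known right ideal $I_1$ of $\mathbb F_pN_1$, of codimension at most $D^2$, with $I_1+\mathbb F_pL=\mathbb F_pN_1$.

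Indeed, take the right ideal generated by $\operatorname{Ann}_{\mathbb F_pL}\theta$ and by lifts of the elements $\gamma-1$ with $\gamma\in\Gamma_1$.

*Claim 2.* If $N/L$ is Abelian, we can reach the situation of Claim 1.

*Proof of Claim 2.* Commutators of $\Gamma$ lie in $E^\times$. Let $Z$ be the center of $\Gamma$. Representatives of distinct cosets of $Z$ are eigenvectors, with distinct characters, for conjugation by $\Gamma$ on $\operatorname{End}_EW_\theta$. So $|\Gamma:Z|\le D^2$.

Extend an embedding $E^\times\to\overline{\mathbb F}_p^{\,\times}$ to a homomorphism on $Z$, and let $Y$ be its kernel. Then $Y$ embeds in $N/L$, so it has exponent at most $e$. Also $Z/YE^\times$ is cyclic, so it has order at most $e$.

Lemma 5, applied to $Y$, gives a vector $w\ne0$ whose stabilizer $\Gamma_1$ has index at most $e$ in $Y$. We determine $\Gamma_1$ by testing poly random elements of $Y$. Its image $N_1/L$ satisfies $|N:N_1|\le D^3e^2$. By $(\ast)$, the right ideal $I_1\mathbb F_pN$ annihilates $w$ and has codimension poly. □ *Claim 2.*

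Now let $S=N/L=\prod_sT_s$ be a product of non-Abelian simple groups. Call $T_s$ *large* if it is $\mathrm{Alt}(n_s)$ with $n_s\ge100$, and *small* otherwise. Small factors have order $2^{O(h)}$. A *standard subgroup* of $S$ is obtained by discarding some number $a$ of small factors, and by discarding (that is, fixing) $t_s$ points of each large factor. Its *loss* is
$$2^a\prod_s2^{t_s}\binom{n_s}{t_s}.$$

*Claim 3.* The group $N_0/L$ contains a standard subgroup of loss $D^{O(1)}$.

*Proof of Claim 3.* Let $S$ act on the cosets of $N_0$, and let $m_s$ be the common length of the orbits of $T_s$. Choose an irreducible constituent $\bigotimes_s\chi_s$ of the complex permutation character, with probability proportional to the dimension of its isotypic component. Always $\sum_s\log\chi_s(1)\le\log D$.

An irreducible character $\xi$ of $T_s$ occurs at most $\xi(1)$ times on each orbit, so $\Pr[\chi_s=\xi]\le\xi(1)^2/m_s$. If $m_s>1$, then $\chi_s(1)\ge2$ with probability at least $1/2$. Hence only $O(\log D)$ factors have $m_s>1$. Discard the small ones among them.

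For a large factor, Fact 2(b) gives $\Pr[\chi_s(1)\le m_s^{1/4}]=O(m_s^{-1/4})$. Together with the previous estimate, this shows $\mathbb E\log\chi_s(1)=\Omega(\log m_s)$. So the product of the $m_s$ over the large factors is $D^{O(1)}$.

The intersection of $T_s$ with $N_0/L$ has index $m_s$ in $T_s$. If $m_s<\binom{n_s}{\lfloor n_s/4\rfloor}$, then by Fact 2(c) it contains the stabilizer of $t_s$ points, where $2^{t_s}\le\binom{n_s}{t_s}\le m_s$. Otherwise $m_s=2^{\Omega(n_s)}$, and we discard all points. In either case this factor contributes $m_s^{O(1)}$ to the loss. □ *Claim 3.*

*Claim 4.* With poly tests we find an operator with poly terms that maps $v$ to a vector $w\ne0$ of $W_\theta$, such that $w$ is fixed by a known subgroup of $\Gamma$ whose image $S_1$ is standard and has loss $D^{O(1)}$.

*Proof of Claim 4.* Start from the subgroup constructed in Claim 3. For each of its non-trivial factors, let $\Gamma_s$ be the derived subgroup of its preimage in $\Gamma$. These groups are quasisimple, and they commute with each other by the three subgroups lemma.

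Choose $q\in\{5,7\}$ with $q\ne p$. For a large factor, the center of $\Gamma_s$ has order at most two. So each $q$-cycle has a unique lift of order $q$, and lifts of disjoint cycles commute. Call the following elements *basic*:

- the lifts of $q$-cycles on points not yet discarded;
- the elements of order prime to $p$ in $\Gamma_s$, for small factors not yet discarded.

There are poly basic elements, since $|\Gamma_s|\le|T_s|^2$. Put $w=v$. As long as some basic $\gamma$ moves $w$, replace $w$ by $w(\gamma-1)$ and discard the $q$ points or the small factor of $\gamma$.

The chosen elements commute and have order prime to $p$. So $\prod(\gamma-1)$ is a non-zero diagonalizable operator on $W_\theta\otimes\overline{\mathbb F}_p$. It is therefore non-zero on some composition factor $\bigotimes_sV_s$ for the group $\prod_s\Gamma_s$, and $\prod_s\dim V_s\le D$. A newly discarded small factor has $\dim V_s\ge2$.

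Consider a large factor that had $k$ points left and in which $u\ge1$ cycles were chosen. Extend them to $b=\lfloor k/q\rfloor$ disjoint $q$-cycles. Then $V_s$ has a common eigenvector of their lifts on which exactly $u'\ge u$ of them act non-trivially. Conjugation by even permutations can move these $u'$ cycles to any $u'$ of the $b$ cycles. It can also replace any one cycle by its fourth power. Counting the resulting systems of eigenvalues gives
$$\dim V_s\ge2^{u'}\binom b{u'}\ge(2b/u')^{u'}.$$
Consequently
$$2^{qu}\binom k{qu}\le(11b/u)^{qu}\le(11b/u')^{qu'}\le(\dim V_s)^{28}.$$

So the loss grows by a factor of at most $D^{28}$. At most $\log D$ elements were chosen, so the operator is a combination of at most $D$ elements of $\Gamma$. Where fewer than $q$ points of a large factor remain, discard them too, which at most squares the loss. The remaining basic elements fix $w$, and their images generate the remaining standard subgroup. □ *Claim 4.*

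Let $S_2$ be the product of the alternating groups on the discarded points of the large factors. Let $N_1,N_2\le N$ be the preimages of $S_1,S_2$. The bound on the loss shows that $|N:N_1N_2|\le D^{O(h)}=\mathrm{poly}$, and that $S_2$ acts on $t=O(\log D)$ points. Its order can still be superpolynomial, so one more step is needed.

*Claim 5.* A known ideal $I_2$ of $\mathbb F_pN_2$, of codimension $D^{O(1)}$, annihilates $W$.

*Proof of Claim 5.* The action on $W$ factors through the crossed product $\mathcal A=\bigoplus_{\pi\in S_2}\Lambda\hat\pi$, where the $\hat\pi$ are coset representatives. Let $I$ be the intersection of the annihilators of all $\mathcal A$-modules of dimension at most $D$. Its preimage $I_2$ is known, and we must bound $\dim\mathcal A/I$.

We first show that every $H\le S_2$ with $|H|>5^tD^2$ satisfies
$$\Lambda\subseteq I+\sum_{1\ne\pi\in H}\Lambda\hat\pi.\tag{1}$$
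Put $\mathcal A_H=\bigoplus_{\pi\in H}\Lambda\hat\pi$. This is a Frobenius algebra: apply a Frobenius form of $\Lambda$ to the identity component. So its indecomposable projective modules have simple socles.

Let $\epsilon$ be a primitive idempotent of $\Lambda$. The projective module $\epsilon\mathcal A_H$ has dimension at least $|H|$, and its simple quotients lie over the simple $L$-module $\epsilon\Lambda$. By Clifford theory, their number is at most the number of conjugacy classes of an inertia subgroup of $H$. By Fact 2(d) this is at most $5^t$. The projective cover of a simple module $V$ occurs at most $\dim V$ times as a summand. Hence some indecomposable summand $X$ has $\dim X>D$.

No homomorphism from $X$ to a module of dimension at most $D$ is injective. So the socle of $X$ lies in $I$. Multiplying a non-zero element of this socle by a suitable $\hat\pi$ gives an element of $I\cap\mathcal A_H$ whose identity component is a non-zero element of $\epsilon\Lambda$. The identity components of $I\cap\mathcal A_H$ form an ideal of $\Lambda$, which therefore contains every simple factor. This proves (1).

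Number the $t$ points so that the points of each factor form an interval, and view $\sigma\in S_2$ as a sequence. Suppose that $\sigma$ has disjoint decreasing subsequences of lengths $k_1,k_2,\dots$ with
$$\prod_ik_i!>R:=10^tD^2 .$$
Each of them lies within one interval. So the product $H$ of the alternating groups on their sets of positions lies in $S_2$, and $|H|>5^tD^2$. Moreover $\sigma$ is lexicographically largest in $H\sigma$. By (1), $\Lambda\hat\sigma$ is spanned modulo $I$ by components belonging to smaller permutations. It suffices to count the $\sigma$ that have no such subsequences.

From such a $\sigma$, repeatedly remove a longest decreasing subsequence, obtaining lengths $k_1\ge k_2\ge\cdots$. Give a position *level* $j$ if it is removed in a subsequence with $2^j\le k_i<2^{j+1}$. The positions of level $j$ contain no decreasing subsequence of length $2^{j+1}$. So they split into fewer than $2^{j+1}$ increasing subsequences. Label each position, and the value in it, by its level and the number of its increasing subsequence. The two labelings determine $\sigma$.

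In each labeling, the product of $2^j$ over all points is at most $\prod_i k_i^{k_i}\le3^tR$. The sum of $4^{-j}$ over all possible labels is at most $4$. So there are at most $4^t(3^tR)^2$ possibilities for each labeling. As $t=O(\log D)$, this is $D^{O(1)}$. □ *Claim 5.*

Let $w$ be the vector of Claim 4, and let $I_1$ be given by $(\ast)$. Modulo the right ideal generated by $I_1$, the algebra $\mathbb F_p[N_1N_2]=\mathbb F_pN_1\cdot\mathbb F_pN_2$ is spanned by $\mathbb F_pN_2$. So the right ideal of $\mathbb F_pN$ generated by $I_1$ and $I_2$ has codimension at most $D^{O(1)}|N:N_1N_2|=\mathrm{poly}$. It annihilates $w$, and Claim 1 completes the proof. □

### 4.4 Solvable kernels

Let $K\ne1$ be solvable. Lemma 4 gives sources of length $d^2B^{O(h)}$ for all terms of its derived series. Guess the last non-trivial term, its exponent $m\le B$, and a prime $p\mid m$. Taking $(m/p)$-th powers gives a source for a non-trivial elementary Abelian $p$-subgroup $P\trianglelefteq G$.

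Write $P$ additively, with $G$ acting by conjugation. For a combination $r=\sum\lambda_ig_i$ of words, $xr$ is the expression $\prod(x^{g_i})^{\lambda_i}$. Let $v\in P^{2\ell}$ be a tuple of random constants. It spans $P$ with probability at least $1/2$. The space $P^{2\ell}$ has dimension at most $D$, and we can test $vr=0$ by evaluating its coordinates.

Suppose first that $K$ acts non-trivially on $P$. By sampling, find the last term $Y$ of the derived series that does so. It acts as an Abelian group of exponent at most $B$. Lemma 5 gives an $r$ with $vr\ne0$ and $|vrY|\le B$. There are two cases.

- If $Y$ moves a coordinate $u$ of $vr$, return the probe $u^y$, where $y$ is the source for $Y$. It is uniform on an orbit with between $2$ and $B$ elements, so it is good.
- Otherwise $Y$ centralizes $Pr\ne0$. Since $Y\trianglelefteq G$, it also centralizes the $G$-submodule $P^*$ generated by $Pr$. Replace $P$ by $P^*$, draw a new $v$, and repeat.

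In the second case we need a source for $P^*$. At most $\ell$ translates of $Pr$ span $P^*$. So a random translate escapes any given proper subspace of $P^*$ with probability at least $1/\ell$. Hence poly random constants $g_i\in G$ give translates that span $P^*$. Then $\sum_ix_irg_i$, with independent sources $x_i$ for $P$, is a source for $P^*$.

Each repetition reduces the derived length of the action, so there are at most $h$ of them. Each multiplies the length of the source by poly and adds $d^2B^{O(h)}$.

We are left with the case that $K$ centralizes $P$. Now $P$ is a module for the known group $Q$, whose elements are words of length poly. Lemma 6 gives an $r$ such that $vr$ is pure for $Q$, with idempotent $\epsilon$.

Every $u\in Pr$ is a combination of coordinates of $vr$, so $uJ=0$ and $u\epsilon=u$. The elements of $P$ with these two properties correspond bijectively to the homomorphisms from the simple module $V=\epsilon\mathbb F_pQ/\epsilon J$ to $P$. Since $Pr\ne0$, the module $V$ is isomorphic to a minimal normal subgroup of $G$. Therefore
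$$2\le|Pr|\le\kappa(G).$$
Return the probe $xr$, where $x$ is the source for $P$. It is uniform on $Pr$, so it is good.

All lengths are $d^2B^{O(h)}$, and all random choices succeed together with probability at least $B^{-O(h)}$. This completes the proofs of Proposition 1 and Theorem 2. □

## 5 Efficiently learnable classes

A class is *efficiently learnable with respect to all presentations* [3] if one learner converges, on each member and for each generating set $A$, within a number of steps polynomial in $\log|G|+\sum_{a\in A}\sigma(a)$. Call a class *tame* if, for some fixed $h$, each member is $(\ell^h,h)$-layered.

**Corollary 1.** *A tame class is efficiently learnable with respect to all presentations if and only if $\kappa(G)\le\ell(G)^{O(1)}$ on the class.*

*Proof.* Sufficiency is Theorem 2. For necessity, note that $G$ is generated by at most $\ell$ elements of prime power order. In a tame class these orders are $\ell^{O(1)}$, as one sees layer by layer. So an efficient learner has $\ell^{O(1)}$ steps on the environments of Theorem 1. If generators must be distinct, omit the at most $\ell$ offending values of $b$ in its proof. □

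**Corollary 2.** *The following are efficiently learnable with respect to all presentations:*

1. *the symmetric and alternating groups, and hence the pancake puzzles and all Topspin puzzles that generate these groups;*
2. *the groups $C_2\wr\mathrm{Sym}(n)$ of the burnt pancake puzzles;*
3. *the groups of sticker permutations of the $n\times n\times n$ Rubik's cubes.*

*Proof.* The first two classes are tame by [6]. For $n\ge5$ we have $\kappa=1$ in the first. In the second, the minimal normal subgroups are the constant vectors and, for odd $n$, the absolutely irreducible module of vectors of even weight. So $\kappa=2$.

The orbits of a cube group on the stickers have bounded length. So it is a subdirect product of copies of boundedly many groups, and the class is tame by Lemma 1. As is well known, the group induces $\mathrm{Alt}(24)$ or $\mathrm{Sym}(24)$ on all but boundedly many orbits. Its solvable radical therefore has bounded order, and $\kappa(G)\le|\mathrm{Rad}(G)|$. □

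When the number of layers grows, the two bounds still agree up to a quasi-polynomial factor.

**Corollary 3.** *The learner of Theorem 2 converges within*

1. *$d^{O(1)}\sqrt{\kappa(G)}\,\exp((\log m)^{O(1)})$ steps if $G$ is isomorphic to a transitive permutation group of degree $m$;*
2. *$d^{O(1)}\sqrt{\kappa(G)}\,(e\ell)^{O(\log^2\ell)}$ steps if $G$ is solvable of exponent $e$.*

*Proof.* By Maróti's theorem [16], a primitive group of degree $s$ has a normal subgroup of index $2^{O(\log^2s)}$ that is trivial or a product of simple alternating groups. By [11], it is therefore $(s,(\log s)^{O(1)})$-layered.

A maximal chain of block systems of $G$ has length at most $\log m$. The kernel of the map from the action on one system to the action on the next coarser one is a subdirect product of copies of a normal subgroup of a primitive group. Refine each kernel by the series of that primitive group, as in Lemma 1. The resulting subgroups are normalized by $G$, so $G$ is $(m,(\log m)^{O(1)})$-layered.

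For the second assertion, a solvable group has derived length $O(\log\ell)$ [10]. □

The criterion separates groups that look alike. Extraspecial $2$-groups are $(2,2)$-layered and have $\kappa=2$, whereas $\kappa(C_2^n)=2^n$. For odd $m$, the minimal normal subgroups of $C_2\wr C_m$ are the minimal ideals of $\mathbb F_2[X]/(X^m-1)$. So $\kappa=2^f$, where $f$ is the order of $2$ modulo $m$. These groups are efficiently learnable for $m=2^k-1$. They need about $2^{(m-1)/2}$ steps when $m$ is a prime with primitive root $2$.

Some dependence on the layers is unavoidable in Theorem 2. Dihedral groups of order $2^k\ge8$ have two layers and $\kappa=2$, but large exponent. By the argument of [3, Theorem 2], they are not efficiently learnable.

Large simple factors are also an obstacle. The group $\mathrm{PSL}_2(p)$, $p\ge5$, has $\kappa=1$. Mark it by
$$\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad\begin{pmatrix}1&0\\t&1\end{pmatrix}\qquad(t\ne0).$$
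By the trace of the product, at most two values of $t$ give the same marked group. Two words of length at most $T$ agree either for all $t$ or for at most $2T$ values. The argument of Theorem 1 then shows that $\Omega(p^{1/3})$ steps are needed.

## 6 Conclusions

For tame classes, a hidden linear relation in the Abelian part of the socle is the only obstacle to efficient learning. When $\kappa(G)$ is small, the agent needs neither informative observations nor well-chosen actions. For arbitrary transitive permutation groups, the same holds up to a quasi-polynomial factor.

Three questions remain open. Can the exponent $O(h^2)$ be made independent of the number of layers? What is the right invariant for groups with Abelian layers of large exponent or with large factors of Lie type? Finally, our learner searches through all consistent groups, which the model permits. Can the same number of steps be achieved with a comparable amount of computation?

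## References

1. L. Babai, G. Cooperman, L. Finkelstein, E. Luks, and Á. Seress. Fast Monte Carlo algorithms for permutation groups. *J. Comput. System Sci.*, 50, 1995.
2. L. Babai and E. Szemerédi. On the complexity of matrix group problems I. In *Proc. FOCS*, 1984.
3. G. Bartók, Cs. Szepesvári, and S. Zilles. Active learning of group-structured environments. In *Proc. ALT*, 2008.
4. R. Beals and L. Babai. Las Vegas algorithms for matrix groups. In *Proc. FOCS*, 1993.
5. N.H. Bshouty. Almost tight bounds for isomorphism testing and basis construction in finite Abelian groups. arXiv:2610.08280, 2026.
6. Bucić, He, and Kučerák. Polynomial diameter bound for the alternating groups (their Theorem 1), as quoted in Theorem A.17 of *Superpolylogarithmic lower bound for the separating words problem*, arXiv:2612.21244, 2026.
7. J.D. Dixon and B. Mortimer. *Permutation Groups*. Springer, 1996.
8. S. Eberhard, E. Maini, L. Sabatini, and G. Tracey. Diameter bounds for arbitrary finite groups and applications. arXiv:2604.15303, 2026.
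9. A. Fiat, S. Moses, A. Shamir, I. Shimshoni, and G. Tardos. Planning and learning in permutation groups. In *Proc. FOCS*, 1989.
10. S.P. Glasby. The composition and derived lengths of a soluble group. *J. Algebra*, 120, 1989.
11. H.A. Helfgott and Á. Seress. On the diameter of permutation groups. *Ann. of Math.*, 179, 2014.
12. D.F. Holt and S. Rees. Testing modules for irreducibility. *J. Austral. Math. Soc. Ser. A*, 57, 1994.
13. L.G. Kovács and G.R. Robinson. On the number of conjugacy classes of a finite group. *J. Algebra*, 160, 1993.
14. V.N. Latyshev. On Regev's theorem on identities in a tensor product of PI-algebras. *Uspekhi Mat. Nauk*, 27, 1972. In Russian.
15. M.W. Liebeck and A. Shalev. Fuchsian groups, coverings of Riemann surfaces, subgroup growth, random quotients and random walks. *J. Algebra*, 276, 2004.
16. A. Maróti. On the orders of primitive groups. *J. Algebra*, 258, 2002.
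17. L. Pyber. Enumerating finite groups of given order. *Ann. of Math.*, 137, 1993.
18. R.L. Rivest and R.E. Schapire. Diversity-based inference of finite automata. *J. ACM*, 41, 1994.
19. V. Shoup. Lower bounds for discrete logarithms and related problems. In *Proc. EUROCRYPT*, 1997.
20. D.R. Simon. On the power of quantum computation. *SIAM J. Comput.*, 26, 1997.
21. L.G. Valiant and V.V. Vazirani. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.*, 47, 1986.
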